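# How Precisely Must a Forecaster Know the Age of Correlated Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shisher, Qin, Yang, Yan, and Sun showed that the minimum training loss of a forecaster need not increase with the ages of its features, and they recommended supplying these ages to the predictor. We determine how non-monotonic the loss can be and how much of the age vector is needed. Consider $m$ features of $k$ bits, with ages at most $D$, generated by a hidden Markov environment with entropy production rate at most $\sigma$. Let $\ell=\min\{k,\log D\}$. For a binary target, the total decrease of the loss as the features grow older is of order $\sqrt\ell+\sqrt{\sigma D}$ in the worst case. The number of age classes that a near-optimal predictor must distinguish is of order $(1+\sqrt{\sigma D})(\sqrt{k\ell}+\sqrt{\sigma D})^{m-1}$. We prove matching upper and lower bounds, also for larger targets. The bounds do not depend on the number of hidden states or on the mixing time.

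## I. Introduction

A real-time forecaster often combines features that were measured at different times by different sensors. The staleness of each feature is described by its *age of information (AoI)* [2]. Shisher et al. [1] expressed the minimum training loss as a difference $f_1-f_2$ of two age functions and bounded $f_2$ under an $\epsilon$-Markov condition. They also compared training one predictor per age vector, training one predictor that ignores the ages, and training one predictor that receives them. They advocated the last option. Later studies extended the analysis [3] and designed schedulers for general functions of the age vector [4].

These studies leave two quantities undetermined. First, the bound on $f_2$ contains one error term per time slot, and it is informative only when the features are nearly Markovian. Second, the ages are supplied either in full or not at all, so the required precision is unknown. The closest result we know is due to Liyanaarachchi, Ulukus, and Akar [5]. For one fully observed reversible chain, they showed that the MAP estimator changes finitely many times as the age grows, whereas without reversibility it can oscillate forever. Their argument counts zeros of exponential sums, so it depends on the number of states. Our contributions are the following:

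- We find the worst-case order of the smallest possible $f_2$ when the features have a common age (Theorem 1). No $\epsilon$-Markov condition is assumed. For reversible environments, this quantity stays bounded as the maximum age grows.

- We find, up to an additive constant, the worst-case number of bits to which the age vector can be compressed (Theorem 2). For a binary target in a reversible environment, one feature needs $O(1)$ bits. For $m$ correlated features and unrestricted ages, $(m-1)\log k+O(1)$ bits are necessary and sufficient.

- We identify the effect of irreversibility on both quantities. As the entropy production grows, the number of required age classes rises to $\Theta(D^m)$, which is the number used by separated training.

## II. System Model

The environment is a stationary continuous-time Markov chain $Z_t$ on a finite set, with generator $Q$ and stationary distribution $\pi>0$. The target $Y_t$ and the features $X_{1,t},\dots,X_{m,t}$ are outputs of fixed channels applied to $Z_t$. All channel uses are conditionally independent given the environment. Each feature takes at most $2^k$ values and the target takes at most $2^r$ values, where $1\le r\le k$ are integers. The features themselves need not be Markovian.

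For $z\ne z'$, let $c(z,z')=\pi(z)Q(z,z')$. We assume that the *entropy production rate* satisfies
$$\sum_{z\neq z'}c(z,z')\ln\frac{c(z,z')}{c(z',z)}\le\sigma<\infty. \tag{1}$$
The case $\sigma=0$ is that of reversible environments.

The receiver predicts $Y_t$ from $X^m_{t-\delta^m}=(X_{1,t-\delta_1},\dots,X_{m,t-\delta_m})$, where $\delta^m\in\{1,\dots,D\}^m$ and $D>m$. A random age vector $\Delta^m$ is always independent of the signals.

Throughout, $\log$ has base 2, mutual information is measured in nats, and $\|\cdot\|=\frac12\|\cdot\|_1$ is the total variation norm. The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $m$ and on an accuracy parameter ($\eta$ or $\alpha$), when one is present. We write
$$\ell=\min\{k,\log D\},\qquad \Lambda(b)=\sqrt{b\min\{b,\log D\}}.$$

## III. Aging From An Information Theoretic Perspective

### A. Minimum Training Loss

Let $L(y,a)\in[0,1]$ be a loss function for which Bayes actions exist. As in [1], the minimum training loss is
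$$H_L(Y|X)=\min_\psi \mathbb E[L(Y,\psi(X))],$$
where $\psi$ ranges over all predictors. If two joint distributions are within $\varepsilon$ in total variation, then the expected losses of any fixed predictor differ by at most $\varepsilon$. Hence the two values of $H_L$ also differ by at most $\varepsilon$. We use these facts without further comment.

### B. Speed of Aging

The next lemma shows that a joint distribution can change with the age only if information is lost or entropy is produced.

**Lemma 1.** *Let $W$ be generated from $(Z_t)_{t\ge0}$ and take at most $2^b$ values, where $b\ge1$. Let $\mu_g$ be the distribution of $(Z_{-g},W)$, and let $I(g)=I(Z_{-g};W)$.*

*(a) If $0<A\le D$, then*
$$\int_A^D\|\partial_g\mu_g\|\,dg\le\sqrt{b\log(D/A)}+\sqrt{\sigma D}.$$

*(b) If $0\le g\le g'$, then*
$$\|\mu_g-\mu_{g'}\|\le\sqrt{2(I(g)-I(g'))}+\tfrac12\sqrt{\sigma(g'-g)}.$$

*(c) Let $X$ be the output of a fixed channel applied to $Z_{-g}$, with at most $2^{b'}$ values, and let $\lambda_g$ be the distribution of $(X,W)$. If $\sigma A\le1$, then*
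$$\int_0^A\|\partial_g\lambda_g\|\,dg\le\sqrt{bb'}.$$

*Proof.* See Appendix A. ∎

The differential estimate behind (a) is a form of the thermodynamic uncertainty relation for state variables [6], applied to the environment conditioned on $W$. Part (b) adapts the entropy method of [7]. We prove all three parts directly.

## IV. Limits on the Impact of Information Freshness

### A. Training Loss under Constant AoI

Suppose that all features have the same age $\delta$, and let
$$h(\delta)=H_L(Y_t|X_{1,t-\delta},\dots,X_{m,t-\delta}),\qquad V=\sum_{\delta=1}^{D-1}\big(h(\delta)-h(\delta+1)\big)^+.$$
Every decomposition $h=f_1-f_2$ into non-decreasing functions has $f_2(D)-f_2(1)\ge V$, and equality can be attained. Thus $V$ is the limit to which the decomposition in [1, Theorem 1] can be improved at equal ages.

**Theorem 1.**

*(a) For every environment and every loss function,*
$$V\le\sum_{\delta=1}^{D-1}|h(\delta+1)-h(\delta)|\lesssim\sqrt{r\ell}+\sqrt{\sigma D}.$$

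*(b) If $k\le\sqrt D$ and $\sigma\le D$, then there are an environment and a loss function with*
$$1+V\gtrsim\sqrt{r\ell}+\sqrt{\sigma D}.$$

*Proof.* See Appendix B. ∎

In a reversible environment, the entire loss curve therefore has total variation $O(\sqrt{rk})$. Part (b) shows that the dependence on the feature length is necessary even for a binary target.

### B. Training Loss under Dynamic AoI

We now replace the age input of joint training by a summary of it.

**Definition 1. Age Tag:** An age tag is a function $T$ on $\{1,\dots,D\}^m$. It is *$\eta$-sufficient* for a loss function and an age distribution if
$$H_L(Y_t|X^m_{t-\Delta^m},T(\Delta^m))\le H_L(Y_t|X^m_{t-\Delta^m},\Delta^m)+\eta.$$

A tag with $N$ values is equivalent to a bank of $N$ predictors, one of which is selected according to the ages. The constant tag and the identity tag are the two cases compared in [1].

**Theorem 2.** *Fix $0<\eta<1/2$, and let*
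$$\Phi=\big(\Lambda(r)+\sqrt{\sigma D}\big)\big(\Lambda(k)+\sqrt{\sigma D}\big)^{m-1}.$$

*(a) Every environment has a tag with $\lesssim\Phi$ values that is $\eta$-sufficient for all loss functions and all age distributions.*

*(b) If $k\le\sqrt D$ and $\sqrt{\sigma D}\le\min\{D,2^{k/3}\}$, then there are an environment, a loss function, and an age distribution for which every $\eta$-sufficient tag has $\gtrsim\Phi$ values.*

*Proof.* See Appendix C. ∎

The first factor of $\Phi$ accounts for the age of the freshest feature. Each remaining factor accounts for a difference between two consecutive ages. For $r=1$, the lower bounds in both theorems use the ordinary 0–1 loss. The range $\eta<1/2$ is then the largest possible, because a constant guess has loss at most $1/2$.

### C. Testing Loss under Dynamic AoI

The predictors constructed for Theorem 2(a) are within $\eta$ of optimal at *each* age vector. Their guarantee therefore survives any change in the age distribution between training and testing, provided that the environment is unchanged.

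## V. Case Studies

We evaluate Theorem 2 in three settings. All tag lengths are worst-case values.

### A. One Reversible Source

Let $m=1$, $\sigma=0$, and $X_{1,t}=Y_t=Z_t$, where the chain has $S\ge2$ states. This is the setting of [5]. The proof of Theorem 2(a) gives $O(\log S)$ age intervals that suffice for $\eta$-optimal estimation, for all $D$ and all transition rates. If the target is instead binary, then $O(1)$ intervals suffice.

### B. Correlated Features in a Reversible Environment

Let $r=1$, $\sigma=0$, and $D\ge k^2$. The optimal tag length is
$$\frac{m-1}{2}\log\big(k\min\{k,\log D\}\big)+O(1)\ \text{ bits}.$$
It saturates at $(m-1)\log k+O(1)$, whereas the full age vector has $m\log D$ bits. All but $O(1)$ of these bits describe the timing of the sensors relative to each other.

### C. Irreversible Environments

Let $r=1$, $k=\lceil3\log D\rceil$, and $D\to\infty$. For fixed $\sigma>0$, the optimal length is $\frac m2\log(\sigma D)+O(1)$, which is asymptotically half the length of the age vector. For $\sigma=D$, it is $m\log D-O(1)$. In that case, the recommendation of [1] to supply the complete age vector can be improved by only a constant number of bits.

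## VI. Conclusion

The feature length, the target length, the maximum age, and the entropy production determine the worst-case non-monotonicity of the training loss and the precision needed in the age input. Our results concern bounded losses and unrestricted predictors. We have not determined the best dependence on $m$ and $\eta$, or the number of samples needed to learn a good tag.

## Appendix A: Proof of Lemma 1

Let $P_u=e^{uQ}$. Inner products are taken in $L^2(\pi)$, so the adjoint $P_u^*$ is the transition matrix of the reversed chain. Let $F_u(z)$ be the distribution of $W$ given $Z_{-u}=z$, with entries $F_{u,w}(z)$. Then $F_u=P_uF_0$.

Since $\pi>0$, every communicating class is closed. For $u>0$, each $F_{u,w}$ is either positive or identically zero on a class, and we omit the zero terms. Stationarity gives, for every function $f$,
$$\sum_{z\neq z'}c(z,z')\big(f(z')-f(z)\big)=0. \tag{2}$$
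Differentiating $I(u)=H(W)+\sum_w\langle F_{u,w},\ln F_{u,w}\rangle$ and using (2), we get
$$i(u):=-I'(u)=\sum_{z\ne z'}c(z,z')\,\mathrm{KL}\big(F_u(z')\,\|\,F_u(z)\big). \tag{3}$$
In particular, $I$ is non-increasing, and $0\le I\le b\ln2$.

Write $\kappa=c(z,z')F_{u,w}(z')$ and $\kappa'=c(z',z)F_{u,w}(z)$. For every function $S$, (2) yields
$$\langle S,QF_{u,w}\rangle=-\frac12\sum_{z\ne z'}(\kappa-\kappa')\big(S(z')-S(z)\big). \tag{4}$$
In the next two displays, sums run over $w$ and $z\neq z'$. The inequality $2(x-y)^2/(x+y)\le(x-y)\ln(x/y)$, together with (1) and (3), gives
$$\sum\frac{(\kappa-\kappa')^2}{\kappa+\kappa'}\le\sum\kappa\ln\frac{\kappa}{\kappa'}\le\sigma+i(u).$$
By Cauchy–Schwarz, every array $a_w(z,z')\ge0$ that is symmetric in $z,z'$ therefore satisfies
$$\frac12\sum|\kappa-\kappa'|\,a\le\Big(\frac{\sigma+i(u)}2\sum\kappa a^2\Big)^{1/2}. \tag{5}$$

**Part (a):** Fix $g>0$. For $0\le u\le g$, let $S_{u,w}=P^*_{g-u}\,\mathrm{sign}(QF_{g,w})$. Then $|S_{u,w}|\le1$ and
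$$2\|\partial_g\mu_g\|=\sum_w\langle S_{u,w},QF_{u,w}\rangle.$$
Since $\partial_uS_{u,w}=-Q^*S_{u,w}$, we have
$$v(u):=\frac{d}{du}\sum_w\langle S_{u,w}^2,F_{u,w}\rangle=\sum_{w,\,z\ne z'}\kappa\,\big(S_{u,w}(z')-S_{u,w}(z)\big)^2.$$
The differentiated expression lies in $[0,1]$, so $\int_0^gv\le1$. By (4) and (5),
$$2\|\partial_g\mu_g\|\le\sqrt{(\sigma+i(u))\,v(u)/2}.$$
Integrate over $u\in[g/2,g]$ and apply Cauchy–Schwarz. With $J(g)=I(g/2)-I(g)$, this gives
$$\|\partial_g\mu_g\|\le\frac1g\sqrt{\frac{\sigma g}4+\frac{J(g)}2}\le\frac12\sqrt{\frac\sigma g}+\frac{\sqrt{J(g)}}g.$$
The first term integrates to at most $\sqrt{\sigma D}$. For the second term, note that
$$\int_A^DJ(g)\frac{dg}g=\int_{A/2}^AI(u)\frac{du}u-\int_{D/2}^DI(u)\frac{du}u\le b.$$
Cauchy–Schwarz with respect to $dg/g$ proves (a).

**Part (b):** Let $s=(g'-g)/2$ and $\phi(z,z')=\|F_{g+s}(z)-F_g(z')\|\in[0,1]$. Convexity and the triangle inequality give
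$$\|\mu_g-\mu_{g'}\|\le\mathbb E\|F_g(Z_0)-F_g(Z_{2s})\|\le\mathbb E\phi(Z_s,Z_0)+\mathbb E\phi(Z_s,Z_{2s}). \tag{6}$$
By the Markov property and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(F_g(Z_s)\,\|\,F_{g+s}(Z_0)\big)=I(g)-I(g+s)\le I(g)-I(g').$$
Pinsker's inequality thus bounds $\mathbb E\phi(Z_s,Z_{2s})=\mathbb E\phi(Z_0,Z_s)$ by $\sqrt{(I(g)-I(g'))/2}$.

The log-likelihood ratio of a stationary path on $[0,s]$ to its reversal is the sum of $\ln[c(z,z')/c(z',z)]$ over its jumps. Its mean is at most $\sigma s$. By data processing and Pinsker's inequality, the distributions of $(Z_0,Z_s)$ and $(Z_s,Z_0)$ are within $\sqrt{\sigma s/2}$. Hence the two terms on the right of (6) differ by at most this amount, which proves (b).

**Part (c):** Let $F_u^*(z)$ be the distribution of $X$, given that the state is $z$ at $u$ time units after $X$ was generated. Formula (3) for the reversed chain defines a function $i^*(u)\ge0$ with $\int_0^\infty i^*\le b'\ln2$. By Pinsker's inequality,
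$$\sum_{z\ne z'}c(z,z')\,\|F^*_u(z')-F^*_u(z)\|_1^2\le2i^*(u).$$
Take $u=g/2$, so that $\partial_g\lambda_g(x,w)=\langle F^*_{u,x},QF_{u,w}\rangle$. Apply (4), sum the absolute values over $x$ and $w$, and use (5) with $a=\|F^*_u(z')-F^*_u(z)\|_1$. We obtain
$$2\|\partial_g\lambda_g\|\le\sqrt{\big(\sigma+i(g/2)\big)\,i^*(g/2)}.$$
Consequently,
$$\int_0^A\|\partial_g\lambda_g\|\,dg\le\tfrac12\sqrt{(1+2b\ln2)(2b'\ln2)}\le\sqrt{bb'}.\qquad∎$$

We also record a consequence of (a). Let $A_\sigma=\min\{D,1/\sigma\}$. Since $\sqrt{b\log x}\le b+\sqrt x$ for $x\ge1$,
$$\int_{A_\sigma}^D\|\partial_g\mu_g\|\,dg\le b+2\sqrt{\sigma D}. \tag{7}$$

## Appendix B: Proof of Theorem 1

**Part (a):** Apply Lemma 1 with $W=Y_0$ and with $X$ equal to the vector of features, so that $b=r$ and $b'=mk$. The total variation of $h$ is at most $\int_1^D\|\partial_g\lambda_g\|\,dg$, and $\|\partial_g\lambda_g\|\le\|\partial_g\mu_g\|$.

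Lemma 1(a) bounds this integral by $\sqrt{r\log D}+\sqrt{\sigma D}$. Lemma 1(c) and (7) bound it by $\sqrt{mrk}+r+2\sqrt{\sigma D}$. Since $r\le k$, the smaller bound proves the claim.

**Part (b):** We first introduce a building block that is used in both lower bounds.

Fix $0<\alpha<1$. A *clock of size $n$*, where $n$ is a power of two, is a stationary finite chain with two functions of its state, a reading $C_t$ and a key $K_t\in\mathbb Z_n$. It comes with integer lags $1\le g_1\le\dots\le g_n\le D/m$. There are two kinds:

- A *two-sided* clock has a key that is constant in time, and its observation at lag $g_s$ is $O_s=(C_{t-g_s},C_t)$.
- A *one-sided* clock has the observation $O_s=C_{t-g_s}$.

We require a map $\mathrm{dec}$ and probability distributions $\nu,\nu_1,\dots,\nu_n$ on pairs $(o,d)$, with $d\in\mathbb Z_n$, such that for every $s$:

- **(C1)** The distribution of $(O_s,\,s-K_t)$ is within $\alpha$ of $\nu_s$.
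- **(C2)** $\nu_s\le2\nu$ pointwise.
- **(C3)** $\nu_s\{\mathrm{dec}(o)\ne d\}\le\alpha$.

Thus the observation reveals the difference between the lag index and the key.

**Lemma 2.**

*(i) For every integer $0\le b\le\sqrt D$, there is a reversible two-sided clock with readings in $\{0,1\}^b$ and $\Lambda(b)\lesssim n\le2^b$.*

*(ii) If $\sigma\le D$, there is a one-sided clock with entropy production rate at most $\sigma/m$, with $C_t=K_t$, and with $\sqrt{\sigma D}\lesssim n\le\max\{1,\sqrt{\sigma D}\}$. Under each $\nu_s$, $o$ is uniform and $d=-o$.*

*Proof.* See Appendix D. ∎

The clock in (ii) is a biased walk on a ring, as in [8].

Some of our environments contain variables that never change. They can be made irreducible by resampling the whole state from $\pi$ at an arbitrarily small rate $\zeta$. This adds the same amount to $c(z,z')$ and $c(z',z)$, so it does not increase (1). It changes each relevant distribution by at most $\zeta D$.

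It suffices to attain the two terms in Theorem 1(b) separately. Bounded terms are absorbed by the 1 in $1+V$. Set $\alpha=1/16$.

*The term $\sqrt{\sigma D}$.* Use clock (ii), where we may assume $n\ge4$. Let $Y_t=X_{1,t}$ be the indicator of $C_t\bmod4\in\{0,1\}$, and use the 0–1 loss. Here and in the next two examples, the other features are constant.

Under $\nu_s$, the key equals $o+s$. The feature therefore determines the target for even $s$ and is independent of it for odd $s$. Hence $h(g_s)-h(g_{s+1})\ge\frac12-2\alpha$ for every odd $s$, and $V\gtrsim n$.

*The term $\sqrt{r\ell}$ when $r>\ell$.* In this case $\ell=\log D$ and $\sqrt{r\ell}=\Lambda(r)$. Use clock (i) with $b=\lfloor r/4\rfloor$, where we may assume $b\ge1$ and $n\ge2$.

We use a one-time authentication code [9] to make the predictor report its reading faithfully. Identify readings with elements of the field $\mathbb F_{2^b}$. Add constant, independent, uniform elements $p_0,p_1$ of this field to the state, and set
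$$X_{1,t}=(C_t,\;p_1C_t+p_0),\qquad Y_t=(C_t,K_t,p_0,p_1).$$
An action is a pair $(x,\tau)$ of field elements. Its loss is 0 if $\tau=p_1x+p_0$ and $\mathrm{dec}(x,C_t)+K_t$ is even. Otherwise its loss is 1.

For even $s$, reporting the feature gives $h(g_s)\le2\alpha$. For odd $s$, the probability that a predictor succeeds with $x=C_{t-g_s}$ is at most $2\alpha$. The probability that it succeeds with another $x$ is at most $2^{-b}$, because $p_1x+p_0$ is then uniform given the feature. Hence $h(g_s)-h(g_{s+1})\ge1-4\alpha-2^{-b}\ge\frac14$ for every odd $s$, and $V\gtrsim n\gtrsim\Lambda(r)$.

*The term $\sqrt{r\ell}$ when $r\le\ell$.* We may assume $n_0=\lfloor\ell/30\rfloor\ge1$. Let
$$r'=\min\{r,n_0\},\qquad n=\lfloor n_0/r'\rfloor,\qquad\beta=\frac1{2\sqrt n},\qquad M=100.$$
For $1\le i\le r'n$, take independent signs $a_i$ and $a_i'$ that are resampled uniformly at rates $M^{-4i-1}$ and $M^{-4i+1}$, respectively. This environment is reversible. The first feature is the vector $\xi$ with entries $\xi_i=(a_i-a_i')/2$, which has at most $3^{n_0}\le2^k$ values.

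Split the indices into $r'$ groups $\mathcal G_j$ of size $n$. The target consists of $r'$ signs $Y^{(j)}$. Given the state, they are independent, with means given by the complex Riesz products
$$\frac12\,\mathrm{Im}\prod_{i\in\mathcal G_j}\big(1+\mathbf i\beta(a_i+a_i')\big),\qquad\mathbf i=\sqrt{-1}.$$
These are valid means, since each product has modulus at most $(1+1/n)^{n/2}<2$. An action selects one coordinate $j$ and guesses $Y^{(j)}$, under the 0–1 loss.

For integer $x$, define
$$\theta_x(g)=\exp(-gM^{-2x-1})-\exp(-gM^{-2x+1}).$$
These numbers are non-negative, their sum over $x\in\mathbb Z$ telescopes to 1, and $\theta_x(M^{2x})\ge0.98$. At equal times, $\mathbb E[a_i|\xi]=\xi_i$ and $\mathbb E[a_i'|\xi]=-\xi_i$. By independence of the pairs, the conditional mean of $Y^{(j)}$ given a feature of age $g$ is therefore
$$y_j=\frac12\,\mathrm{Im}\prod_{i\in\mathcal G_j}\big(1+\mathbf i\beta\,\theta_{2i}(g)\,\xi_i\big).$$
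Moreover, $h(g)=\frac12-\frac12\mathbb E\max_j|y_j|$.

A subproduct whose $\theta$'s sum to at most $0.02$ is within $e^{0.02\beta}-1\le0.04\beta$ of 1. At $g=M^{4i-2}$, the even-indexed $\theta$'s sum to at most $0.02$, so $|y_j|\le0.02\beta$ for all $j$. At $g=M^{4i}$, on the event $\xi_i\ne0$, which has probability $1/2$, the group containing $i$ satisfies
$$|y_j|\ge\tfrac12(0.98\beta-1.5\cdot0.04\beta)=0.46\beta.$$
Thus $h(M^{4i-2})-h(M^{4i})\ge\beta/10$. These intervals are disjoint, and $M^{4n_0}\le D$. Since $r'\ge r/60$ and $r'n\ge\ell/120$,
$$V\ge\frac{r'n\beta}{10}=\frac{\sqrt{r'\cdot r'n}}{20}\gtrsim\sqrt{r\ell}.\qquad∎$$

## Appendix C: Proof of Theorem 2

**Part (a):** Let $\varepsilon=\eta/(2m)$, and let $W$ be as in Lemma 1. We claim that $\{0,\dots,D\}$ can be split into
$$\lesssim\Lambda(b)+\sqrt{\sigma D} \tag{8}$$
intervals, on each of which the distributions $\mu_g$ are within $\varepsilon$ of one another.

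One partition keeps 0 separate and cuts the curve $(\mu_g)_{1\le g\le D}$ into arcs of length at most $\varepsilon$. By Lemma 1(a), it has $\lesssim\sqrt{b\log D}+\sqrt{\sigma D}$ parts.

For a second partition, consider the continuous non-decreasing function $\Psi(g)=I(0)-I(g)+\sigma g$. It is at most $b+1$ on $[0,A_\sigma]$. Lemma 1(b) gives $\|\mu_g-\mu_{g'}\|\le2\sqrt{|\Psi(g)-\Psi(g')|}$, so $1+4(b+1)/\varepsilon^2$ intervals suffice there. On $[A_\sigma,D]$, cut by arc length and use (7). This partition has $\lesssim b+\sqrt{\sigma D}$ parts. The smaller of the two partitions proves (8).

Now sort an age vector as $\delta_{(1)}\le\dots\le\delta_{(m)}$, and let $g_j=\delta_{(j)}-\delta_{(j-1)}$, where $\delta_{(0)}=0$. We round these gaps one at a time.

Suppose that $\hat g_1,\dots,\hat g_{j-1}$ have been chosen. Let $W$ consist of the target and the $j-1$ freshest features, placed at these rounded gaps, with the earliest of them at time 0. We may take $b=r$ for $j=1$ and $b=mk$ otherwise. Let $\hat g_j$ be a fixed representative of the interval that contains $g_j$ in the partition (8) for this $W$.

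By the Markov property, the remaining features are obtained from $Z_{-g_j}$ through a channel that depends on neither $W$ nor $g_j$. Replacing $g_j$ by $\hat g_j$ therefore changes the joint distribution of the target and all features by at most $\varepsilon$. After $m$ steps, the total change is at most $\eta/2$.

The tag records the sorting permutation and $(\hat g_1,\dots,\hat g_m)$. Since $\Lambda(mk)\le m\Lambda(k)$, it has $\lesssim\Phi$ values. For any loss, a Bayes predictor for the rounded distribution is within $2\cdot\eta/2=\eta$ of optimal at the original age vector. Averaging over the ages proves (a).

**Part (b):** Let $\alpha=(1-2\eta)/(12m)$. Set $b_1=\lfloor r/3\rfloor$, and $b_j=\lfloor k/3\rfloor$ for $j\ge2$. Take $m$ independent clocks, where clock $j$ is the larger of the two clocks in Lemma 2 with $b=b_j$. Their sizes $n_j\ge1$ satisfy
$$\log n_j\le k/3,\qquad n:=\prod_jn_j\gtrsim\Phi.$$
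Entropy production is additive over independent chains, so (1) holds.

Add constant, independent, uniform vectors $\omega_j\in\{0,1\}^{\log n_j}$ to the state. For $K=(K^1,\dots,K^m)\in\prod_j\mathbb Z_{n_j}$, let
$$\chi_K(\omega)=(-1)^{\sum_j\omega_j\cdot\mathrm{bin}(K^j)},$$
where $\mathrm{bin}$ denotes binary expansion. These $n$ functions of $\omega$ are orthonormal.

Feature $j$ contains $\omega_j$ and the reading of clock $j$. If $j<m$ and clock $j+1$ is two-sided, it also contains the reading of clock $j+1$. The target is $Y_t=(B_t,A_t)$, where $B_t=\chi_{K_t}(\omega)$. Here $A_t$ is the reading of clock 1 if that clock is two-sided, and is constant otherwise. The limits of $k$ and $r$ bits are respected.

An action is a $\pm1$-valued function $a$ of $A_t$, and its loss is $\mathbf 1\{a(A_t)\ne B_t\}$. The task is thus equivalent to guessing $B_t$ from the features and $A_t$.

For $s\in\prod_j\{1,\dots,n_j\}$, define $\delta_0=0$ and
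$$\delta_j=\begin{cases}\delta_{j-1}+g^j_{s_j},&\text{if clock $j$ is two-sided},\\ g^j_{s_j},&\text{otherwise},\end{cases}$$
where $g^j_1,g^j_2,\dots$ are the lags of clock $j$. All these ages lie in $\{1,\dots,D\}$. Let $\Delta^m$ be this vector for a uniform $s$.

At these ages, the features and $A_t$ reveal exactly $\omega$ and the vector $O$ of clock observations. The keys of two-sided clocks are constant in time. By (C1) and stationarity, the distribution of $(O,s-K_t)$ is therefore within $m\alpha$ of $\nu_s=\bigotimes_j\nu^j_{s_j}$. This pair is independent of $\omega$. If $s$ is known, then decoding each clock recovers $K_t$, and hence $B_t$, with error probability at most $2m\alpha$. Thus
$$H_L(Y_t|X^m_{t-\Delta^m},\Delta^m)\le2m\alpha. \tag{9}$$

Next, we show that one predictor cannot serve many values of $s$. The argument uses orthogonality in the manner of [10]. A predictor is a $\pm1$-valued function $\psi_o(\omega)$. Let $\hat\psi_o(K)=\mathbb E_\omega[\psi_o(\omega)\chi_K(\omega)]$. Its loss at $s$ is at least $\frac12-\frac12G_s(\psi)-m\alpha$, where
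$$G_s(\psi)=\sum_{o,d}\nu_s(o,d)\,\hat\psi_o(s-d).$$
Let $\nu=\bigotimes_j\nu^j$. For fixed $d$, the map $s\mapsto s-d$ is injective. Jensen's inequality, (C2), and Bessel's inequality give
$$\sum_sG_s(\psi)^2\le2^m\sum_{o,d}\nu(o,d)\sum_s\hat\psi_o(s-d)^2\le2^m.$$

A tag with $N$ values selects among $N$ predictors. The squares of the selected values $G_s$ therefore sum to at most $2^mN$. By Cauchy–Schwarz,
$$H_L(Y_t|X^m_{t-\Delta^m},T(\Delta^m))\ge\frac12-\frac12\sqrt{\frac{2^mN}n}-m\alpha. \tag{10}$$
If $T$ is $\eta$-sufficient, then (9) and (10) imply
$$\sqrt{2^mN/n}\ge1-2\eta-6m\alpha=\frac{1-2\eta}2.$$
Hence $N\gtrsim n\gtrsim\Phi$. ∎

## Appendix D: Proof of Lemma 2

A one-state chain is a clock of size 1, with $g_1=1$. We use it whenever the required lower bound on $n$ is bounded in terms of $\alpha$ and $m$.

**Part (i):** We may assume that $b$, and hence $D\ge b^2$, is large. Let
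$$\Gamma=288\ln\Big(1+\frac2\alpha\Big),\quad U=\Big\lfloor\frac{\min\{b,\log D\}}{4\Gamma}\Big\rfloor\ge2,\quad q=\lfloor b/U\rfloor,\quad\gamma=\sqrt{\Gamma/q}\le1.$$
Let $n$ be the largest power of two not exceeding $U/(2\gamma)$. Since $b/2\le Uq\le b$, we have $\Lambda(b)\lesssim n\le b$.

The state consists of a constant $R$, uniform on $\{1,\dots,n\}$, and $q$ bits at each level $p=1,\dots,U$. Let $G=D^{2/3}$. Given $R$, each bit at level $p$ is independently resampled uniformly at rate $e^{\gamma(n-R)-p}/G$. This chain is reversible. The reading is the vector of bits, padded to length $b$, and the key is $R\bmod n$. The lags are
$$g_s=\lceil Ge^{\gamma s}\rceil\le Ge^{U/2}+1\le D^{2/3+1/1000}+1\le D/m.$$

Let $\varphi(y)=\frac12(1-\exp(-e^y))$. Then $0<\varphi'<1$ everywhere, and $\varphi'\ge1/12$ on $[-1,1]$. For integers $|d|<n$, put $x_d=\gamma(n+d)\in(0,U)$. Let $\rho_d$ be the distribution of a pair of readings in which the first is uniform and each bit at level $p$ is flipped independently with probability $\varphi(x_d-p)$.

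Given $R$, the observation $O_s$ has this form with $x_d$ replaced by a number in $[x_{s-R},\,x_{s-R}+1/G]$. Its distribution is thus within $b/G\le D^{-1/6}\le\alpha$ of $\rho_{s-R}$. Define
$$\nu_s(o,d)=\frac{\rho_d(o)}n\,\mathbf 1\{1\le s-d\le n\},\qquad\nu(o,d)=\frac{\rho_d(o)}{2n-1},$$
and then reduce $d$ modulo $n$. Conditions (C1) and (C2) follow.

It remains to verify (C3). In the step from $x_d$ to $x_{d+1}$, the flip probability at level $p=\lfloor x_d\rfloor+1$ increases by at least $\gamma/12$. All flip probabilities increase with $d$, and the square of a sum of non-negative increments is at least the sum of their squares. Hence
$$q\sum_{p=1}^U\big(\varphi(x_{d'}-p)-\varphi(x_d-p)\big)^2\ge\frac{q\gamma^2}{144}\,|d-d'|.$$
The Bhattacharyya coefficient of two Bernoulli distributions with means $y$ and $y'$ is at most $\sqrt{1-(y-y')^2}\le e^{-(y-y')^2/2}$. Multiplying over the bits gives
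$$\sum_o\sqrt{\rho_d(o)\rho_{d'}(o)}\le e^{-\Gamma|d-d'|/288}=(1+2/\alpha)^{-|d-d'|}.$$
By the union bound, maximum likelihood decoding of $d$ has error probability at most $2\sum_{j\ge1}(1+2/\alpha)^{-j}=\alpha$.

**Part (ii):** We may assume $\alpha\sqrt{\sigma D}/(4m)\ge2$. Let $n$ be the largest power of two not exceeding this number, and set
$$G=\Big\lfloor\frac D{mn}\Big\rfloor\ge\frac D{2mn},\qquad J=\Big\lceil\frac{2n}{\alpha^2}\Big\rceil,\qquad v=\frac JG,\qquad a=\frac{mv^2}\sigma.$$
The bound on $G$ uses $\sigma\le D$.

The state is a stationary walk on $\mathbb Z_{nJ}$ that moves up at rate $a+v$ and down at rate $a$. Its entropy production rate is $v\ln(1+v/a)\le\sigma/m$. Divide the ring into $n$ consecutive cells of $J$ sites. Let $C_t=K_t$ be the cell index, and let $g_s=sG$.

The net displacement in time $g_s$ is $sJ+\xi$, where $\xi$ is independent of the uniform starting site, has mean zero, and satisfies
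$$\frac{\mathbb E\xi^2}{J^2}\le\frac{(2a+v)nG}{J^2}=\frac{2mn}{\sigma G}+\frac nJ\le\frac{4m^2n^2}{\sigma D}+\frac{\alpha^2}2\le\alpha^2.$$
Therefore
$$\Pr\{C_t\ne C_{t-g_s}+s\}\le\frac{\mathbb E|\xi|}J\le\alpha.$$
Let $\nu_s=\nu$ be the distribution of $(o,-o)$ for uniform $o$, and let $\mathrm{dec}(o)=-o$. Then (C1)–(C3) hold. ∎
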